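# A Two-Curve Proof of the Regret Bound for Decision-Weighted Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision-Weighted Flow Matching (DW-FM) trains a scenario generator by giving more weight to data points that influence a downstream decision. Its main guarantee, due to Xie et al., bounds regret by a weighted excess risk and a tilting bias. The existing proof evolves two densities, integrates each continuity equation by parts, and removes the boundary terms by assumption. We give a short proof that follows samples instead. One base sample starts both the learned trajectory and the straight training segment, and we apply the chain rule to one scalar function along these two curves. The segment contributes zero on average, and Cauchy–Schwarz bounds the contribution of the trajectory. This yields the full theorem in a slightly sharper form, without continuity equations or a boundary-flux condition.

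## 1 Introduction

A generative model used in stochastic optimization is judged by the decisions made from its samples. Flow matching [2, 3, 4] is trained on a different quantity, the error of a velocity regression. A regret guarantee must connect the two. Xie et al. [1, Theorem 5.6] do so for their endpoint-weighted objective by proving

$$
\mathbb E[\mathrm{Reg}_X(\theta)]\le 2\,\mathbb E\sqrt{2C_X\,(\mathcal E_X+B_{\mathrm{tilt},X})}. \tag{1}
$$

Here $\mathcal E$ is the excess training risk, $B_{\mathrm{tilt}}$ measures how far weighting moves the regression target, and $C$ is a coverage constant.

Most of the analysis behind (1) goes into comparing two evolving densities. Yet training already supplies an explicit curve from each base sample to a data point. This suggests a question: *can regret be bounded by comparing the learned trajectory directly with that segment?*

It can. The segment does not follow the target velocity field, but its deviation from that field has conditional mean zero. The chain rule is linear in the velocity, so the deviation disappears in expectation. The endpoint of the segment has the data law by construction, so no transport theorem is needed to identify it.

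The contributions are the following.

- We prove (1) from the chain rule, conditioning, and the Cauchy–Schwarz and triangle inequalities. The entire argument is Appendix A.1, and it invokes no result of [1].
- We dispense with both continuity equations, smoothness of the densities, and the no-boundary-flux assumption.
- We obtain the sharper fixed-context bound $2\sqrt C\,(\sqrt{\mathcal E}+\sqrt{B_{\mathrm{tilt}}})$ with no additional work.

## 2 Related Work

**Decision-Focused Scenario Generation.** Training for decision quality was developed for predictive models in [5, 6] and extended to generative models in [7, 8]. The theorem studied here belongs to Xie et al. [1], and theirs is the only earlier proof of it that we know. We keep their transported loss, their use of Cauchy–Schwarz with coverage, and their split into fit and tilt. The least-squares identity for the excess risk is standard and also appears in their proof. What we replace is the passage from regret to velocity error.

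**Adjoint and Flow-Map Error Bounds.** Mimikos-Stamatopoulos et al. [9] and Chen et al. [10] test the difference of two forward equations against a backward solution. Their route would merge the two integrations by parts in [1], but it retains the forward equations and must still dispose of boundary terms. Benton et al. [11] compare trajectories through the Alekseev–Gröbner formula. That route uses differentiable flow maps and a theorem identifying the terminal law of the target flow. Our argument uses neither a forward equation nor the target flow.

**Chain Rules along Sample Paths.** Our ingredients are known individually. Differentiating a test function along the interpolant and conditioning on its position is how Liu et al. [3, Theorem 3.3] begin their proof of marginal preservation. Following the value function of one dynamics along another underlies both the Alekseev–Gröbner formula and the performance difference lemma [12]. Testing against the difference of two losses is the usual first step in analyzing empirical risk minimization. Our observation is that applying the calculation of [3] to the transported loss difference makes the density analysis unnecessary.

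## 3 Problem Formulation

Fix a context $x$, which we omit from the notation until we average over it. Scenarios lie in $\mathcal S\subseteq\mathbb R^d$ and decisions in a set $\mathcal Z$. The risk of a decision $z$ under a law $q$ is $R(z;q)=\int\ell(z,s)\,q(ds)$. Let $q^\star$ be the true law and $q_\theta$ the learned law, and let $z^\star$ and $z_\theta$ minimize the corresponding risks. The regret is

$$
\mathrm{Reg}(\theta)=R(z_\theta;q^\star)-R(z^\star;q^\star).
$$

Throughout, $|\cdot|$ is the Euclidean norm.

## 4 Decision-Weighted Flow Matching

This section recalls the objects defined in [1].

### 4.1 Training Segments and Learned Trajectories

Independently draw a base sample $S_0\sim q_0$, a data point $S_1\sim q^\star$, and a time $T\sim\mathrm{Unif}[0,1]$. Write $v=v_\theta$ for the learned field and $\Delta=S_1-S_0$. The two curves are

$$
S_t=S_0+t\Delta
\qquad\text{and}\qquad
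\frac{d}{dt}\widetilde S_t=v(t,\widetilde S_t),\quad \widetilde S_0=S_0 .
$$

By definition, $q_\theta$ is the law of $\widetilde S_1$. Put $Y=(T,S_T)$ and $\widetilde Y=(T,\widetilde S_T)$. The ordinary flow-matching target is

$$
u(Y)=\mathbb E[\Delta\mid Y].
$$

### 4.2 The Endpoint-Weighted Objective

Given a reference decision $\widehat z$ and $\lambda\ge0$, the weight and the objective are

$$
W=1+\lambda|\nabla_s\ell(\widehat z,S_1)|^2,
\qquad
L(v)=\mathbb E\big[W\,|v(Y)-\Delta|^2\big].
$$

Define the conditional weight, the weighted target, and the associated norm by

$$
m(Y)=\mathbb E[W\mid Y],\qquad
u_w(Y)=\frac{\mathbb E[W\Delta\mid Y]}{m(Y)},\qquad
\|h\|_m^2=\mathbb E\big[m(Y)\,|h(Y)|^2\big].
$$

The excess risk and the tilting bias are

$$
\mathcal E=L(v)-L(u_w),\qquad B_{\mathrm{tilt}}=\|u_w-u\|_m^2 .
$$

### 4.3 Transported Losses

For each decision $z$, let $\phi_z$ solve

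$$
\partial_t\phi_z+u\cdot\nabla_s\phi_z=0,\qquad \phi_z(1,\cdot)=\ell(z,\cdot). \tag{2}
$$

The sensitivity envelope is $M=\sup_{z\in\mathcal Z}|\nabla_s\phi_z|^2$.

## 5 Theoretical Analysis

### 5.1 Regularity and Coverage

**Assumption 5.1 (Well-defined model).** Both curves are defined on $[0,1]$ with values in $\mathcal S$. Each $\phi_z$ is a classical solution of (2), continuous on $[0,1]\times\mathcal S$ and differentiable for $0<t<1$. The risks, $\mathbb E W$, $\mathbb E[W|\Delta|]$, $L(v)$, $L(u_w)$ and $B_{\mathrm{tilt}}$ are finite.

This spells out the part of the setting of [1] that we use. Their Assumption 5.1 asks for sufficient regularity, a solution of (2), and finite integrals, and their proof differentiates $\phi_z$ classically. The moment conditions say that $m$, $u_w$ and the terms of (1) are defined. The curves must lie in $\mathcal S$ because both training and sampling evaluate $v$ along them. For periodic boundaries, read $\mathcal S$ as a flat torus.

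**Assumption 5.2 (Coverage).** The variables $Y$ and $\widetilde Y$ have densities $p$ and $\rho$. For some finite constants $A$ and $B$,

$$
\rho\le Ap,\qquad M\le Bm\qquad\text{almost everywhere.}
$$

This is Assumption 5.5 of [1], unchanged. As there, put $C=AB$. Their no-boundary-flux condition is not imposed.

### 5.2 Population Regret Bound

**Theorem 5.3.** *Under Assumptions 5.1 and 5.2,*

$$
\mathrm{Reg}(\theta)\le 2\sqrt C\,\Big(\sqrt{\mathcal E}+\sqrt{B_{\mathrm{tilt}}}\Big)\le 2\sqrt{2C\,(\mathcal E+B_{\mathrm{tilt}})}. \tag{3}
$$

*In particular, (1) holds when the assumptions hold for almost every context.*

Theorem 5.3 contains Theorem 5.6 of [1], as well as the fixed-context inequality on which their finite-sample corollary rests. When the tilting bias vanishes, it improves their bound by a factor of $\sqrt2$. The table shows what happens to each part of the original argument.

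| Part of the proof in [1] | Counterpart in Appendix A.1 |
|---|---|
| Reduction to a uniform discrepancy, then to an ideal surrogate | Not needed, since one loss difference suffices |
| Learned density: differentiation under the integral, continuity equation, integration by parts, flux condition | Chain rule along $\widetilde S_t$ |
| The same four steps for the target density | The same chain rule along $S_t$, with $\mathbb E[\Delta\mid Y]=u(Y)$ |
| Identification of the initial transported risk | The initial value cancels sample by sample |
| Cauchy–Schwarz, coverage, and weighted least squares | Retained, as (6) and (7) |

## 6 Conclusion

The DW-FM regret bound follows from comparing two curves that start at the same base sample. The training segment reaches the data law and leaves the transported loss unchanged on average. The learned trajectory changes that loss only through its velocity error, which coverage bounds in terms of the excess risk and the tilting bias.

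## Appendix A Technical Proofs

We use the fundamental theorem of calculus in the following form. If $h$ is continuous on $[0,1]$ and differentiable on $(0,1)$ with integrable derivative, then $h(1)-h(0)=\int_0^1h'$. This is [13, Theorem 7.21] on $[\varepsilon,1-\varepsilon]$ with $\varepsilon\to0$, and it is elementary when $h'$ is continuous.

### A.1 Proof of Theorem 5.3

Let $f=\phi_{z_\theta}-\phi_{z^\star}$ and $g=\nabla_sf$. Then $\mathbb E f(1,S_1)=\mathrm{Reg}(\theta)$, while $\mathbb E f(1,\widetilde S_1)\le0$ because $z_\theta$ is optimal under $q_\theta$.

By (2) and the chain rule, every differentiable curve $\gamma$ in $\mathcal S$ satisfies

$$
\frac{d}{dt}f(t,\gamma_t)=g(t,\gamma_t)\cdot\big(\dot\gamma_t-u(t,\gamma_t)\big). \tag{4}
$$

Integrate (4) along $S_t$ and along $\widetilde S_t$, and subtract. The common initial value $f(0,S_0)$ cancels. Taking expectations, with integrability checked below, gives

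$$
\begin{aligned}
\mathrm{Reg}(\theta)&\le \mathbb E\big[f(1,S_1)-f(1,\widetilde S_1)\big]\\
&=\mathbb E\big[g(Y)\cdot(\Delta-u(Y))\big]+\mathbb E\big[g(\widetilde Y)\cdot(u-v)(\widetilde Y)\big].
\end{aligned} \tag{5}
$$

The first term is zero, since $\mathbb E[\Delta\mid Y]=u(Y)$.

For the second term, $|g|^2\le4M$ and coverage give $|g|^2\rho\le4C\,mp$. The Cauchy–Schwarz and triangle inequalities then yield

$$
\begin{aligned}
\mathbb E\big|g(\widetilde Y)\cdot(u-v)(\widetilde Y)\big|
&\le\Big(\iint|g|^2\,|u-v|^2\rho\,ds\,dt\Big)^{1/2}\\
&\le2\sqrt C\,\|v-u\|_m
\le2\sqrt C\,\Big(\|v-u_w\|_m+\sqrt{B_{\mathrm{tilt}}}\Big).
\end{aligned} \tag{6}
$$

Finally, factor the difference of squares in $\mathcal E$ and condition on $Y$, using $\mathbb E[W\mid Y]=m$ and $\mathbb E[W\Delta\mid Y]=m\,u_w$. With all fields evaluated at $Y$,

$$
\mathcal E=\mathbb E\big[(v-u_w)\cdot W(v+u_w-2\Delta)\big]=\|v-u_w\|_m^2 . \tag{7}
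$$

Together, (5)–(7) prove the first inequality in (3). The second is $\sqrt a+\sqrt b\le\sqrt{2(a+b)}$. Averaging over contexts gives (1).

*Integrability in (5).* The second integrand is integrable by (6) and (7), neither of which uses (5). For the first, $\mathbb E|g(Y)|^2\le4B\,\mathbb EW<\infty$. Moreover,

$$
\mathbb E|\Delta-u(Y)|^2\le\mathbb E|\Delta-v(Y)|^2\le L(v)<\infty,
$$

because the conditional mean minimizes squared error and $W\ge1$. So the first integrand is integrable by Cauchy–Schwarz. Since $T$ is uniform and independent of both curves, Fubini's theorem shows that the right side of (4) is almost surely integrable in $t$ along each curve. It also shows that the time integrals have the expectations written in (5). $\square$

## Appendix B Limitations

Like the original, Theorem 5.3 concerns exact ODE sampling and exact minimization of the learned risk, and it assumes that the transported losses exist. The proof does not make the coverage condition easier to verify. It also does not show that decision weighting improves on ordinary flow matching.
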